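\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}

\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{The total intervention needed for selecting an efficient Nash equilibrium of aggregative games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much intervention it takes to steer gradient play in an unknown monotone aggregative game to a Nash equilibrium whose social cost is within $\epsilon$ of the best. Regularization methods use an incentive that vanishes but has an infinite sum. We show that a finite total suffices for every $\epsilon>0$, with no error bound on the game, and we find its worst-case order. In total dimension $n$, up to a factor $\sqrt{\log n}$, the order is $\min\{1/\epsilon,\sqrt{n/\epsilon}\}$ for a strongly convex social cost and $\min\{1/\epsilon^2,\sqrt n/\epsilon\}$ for a convex one. The first term of each minimum is attained by a distributed single-timescale algorithm. It applies the incentive only while the social cost exceeds a cap, and raises the cap in proportion to the incentive used. The lower bounds hold for all randomized mechanisms, even those that may evaluate the players' gradients anywhere at no cost. For a nonconvex social cost and a fixed number of players, the order is $n/\epsilon$ up to a factor $\log n$, whereas deterministic mechanisms need an amount exponential in $n$.
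\end{abstract}

\section{Introduction}

Let $N\ge2$ players choose strategies $x_i$ from compact convex sets $X_i\subset\R^m$, and put $X=\prod_iX_i$, $n=Nm$ and $\bar x=\frac1N\sum_ix_i$. Following Ma, Lei, Yi and Chen \cite{ma}, we attach to player $i$ a private cost $f_i(x_i,\bar x)$ and a share $g_i(x_i,\bar x)$ of the social cost. The private costs define the aggregative game
\begin{equation}\label{Pa}
\min_{x_i\in X_i} f_i\Big(x_i,\tfrac1Nx_i+\tfrac1N\sum_{j\ne i}x_j\Big),\qquad i=1,\dots,N,\tag{$P_a$}
\end{equation}
whose set of Nash equilibria (NE) we call $X^*$. The optimal NE problem is
\begin{equation}\label{Pb}
g^*=\min_{\x\in X^*}g(\x),\qquad g(\x)=\sum_{i=1}^Ng_i(x_i,\bar x).\tag{$P_b$}
\end{equation}
Left alone, the players follow the pseudo-gradient $F$ of \eqref{Pa} and ignore $g$. An intervention $\uu^k\in\R^n$, such as a marginal tax, changes their play into
\begin{equation}\label{play}
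\x^{k+1}=\Pi_X\big[\x^k-\gamma_k(F(\x^k)+\uu^k)\big].
\end{equation}
The \emph{total intervention} is $B=\sum_{k\ge0}\gamma_k\|\uu^k\|$. We ask how large $B$ must be in order to guarantee
\begin{equation}\label{goal}
\limsup_{k\to\infty}g(\x^k)\le g^*+\epsilon
\end{equation}
in every monotone game, when the private costs are not known in advance.

The question arises from \cite{ma}, which treats Tikhonov regularization as an incentive added to the players' own NE seeking. The distributed algorithm of that paper uses $\uu^k\approx\eta_k\nabla g(\x^k)$ with prescribed weights satisfying $\sum_k\gamma_k\eta_k=\infty$. Its total intervention is therefore infinite unless $\nabla g$ vanishes at the optimal NE. At the other extreme, a planner who knew the game could move the players once to the optimal NE and pay at most the diameter $D$ of $X$. Anything beyond $D$ is the price of not knowing the game. The paper \cite{ma} also leaves convex and nonconvex social costs for future work, and we treat all three classes.

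Other work on \eqref{Pb} proves convergence or counts iterations. Rates for iterative regularization are given in \cite{ky} and improved with extragradient steps in \cite{sy,dmss,bch}, while \cite{bag} selects generalized equilibria by hybrid steepest descent. The weights behind the asymptotic guarantees of these methods again have a divergent sum. The authors of \cite{zcxz} show that zero-respecting methods cannot approximate $g^*$ in a prescribed number of steps. This does not bound $B$, because waiting is free. In \cite{steer}, no-regret learners are steered with payments that grow sublinearly in time. A bounded budget fails there because such learners may behave adversarially in a coordination game. Summable perturbations are the subject of superiorization, where even improving on the unperturbed limit has been posed as the ``guarantee problem'' \cite{cl}. We know of no earlier bound, upper or lower, on the total intervention that \eqref{goal} requires as a function of $\epsilon$.

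Our answer is given in the table below, where $G$ bounds $\|\nabla g\|$. The first two rows are exact up to a factor $O(\sqrt{\log n})$ for all $N\ge2$ and $m\ge3$. They are exact up to an absolute constant when the first term of the minimum is the smaller one. The last row is exact up to a factor $O(\log n)$ for fixed $N$.

\begin{center}
\begin{tabular}{ll}
\toprule
Social cost & Least worst-case value of $\E B/D$ for small $\epsilon$\\
\midrule
$\mu$-strongly convex & $\min\{G^2/(\mu\epsilon),\ G\sqrt{n/(\mu\epsilon)}\}$\\
convex & $\min\{G^2D^2/\epsilon^2,\ \sqrt n\,GD/\epsilon\}$\\
nonconvex & $n\,GD/\epsilon$\\
\bottomrule
\end{tabular}
\end{center}

The dimension-free terms are attained by the algorithm of \cite{ma} once its prescribed weight is replaced by a scalar feedback (Theorem~\ref{thm:dist}). The other terms are attained by a coordinator who intervenes finitely often (Theorem~\ref{thm:central}). Theorem~\ref{thm:lower} gives the lower bounds. It shows in particular that, for convex $g$ and a large population, central planning, free experiments and randomization together improve on the distributed algorithm by at most a constant factor in the worst case.

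Several ingredients are borrowed. The trackers for the aggregate and its gradient come from \cite{kns,lxh,ma}. Adjusting a target value according to the distance travelled is an idea from subgradient level methods \cite{gk}. The coordinator uses the nested convex body chasing theorem of \cite{bklls}, and in the nonconvex case a hierarchical random choice of the kind used for metrical task systems \cite{bls,bbbt}. The lower bounds draw on the cube adversary of \cite{fl} and on smoothed resisting oracles \cite{gn}. Their zigzag geometry is related to that of Tikhonov paths of infinite length \cite{bp}.

Section II fixes the assumptions and defines mechanisms. Section III presents the algorithms and proves the upper bounds. Section IV constructs the worst-case games, and Section V concludes.

\textit{Notations.} Bold letters stack the vectors of all players. Norms are Euclidean, and $\Pi_X$ is the projection onto $X$. The partial gradients of a function of two vector arguments are $\nabla_1$ and $\nabla_2$. We write $\sat(t)=\min\{1,\max\{0,t\}\}$ and $B_T=\sum_{k\ge T}\gamma_k\|\uu^k\|$. The constants hidden in $O(\cdot)$ are absolute.

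\section{Standing Assumptions}

Let $F_i(x_i,v)=\nabla_1f_i(x_i,v)+\frac1N\nabla_2f_i(x_i,v)$, and let $F(\x)$ stack the vectors $F_i(x_i,\bar x)$. A game is \emph{admissible} if it satisfies the following conditions.

\begin{assumption}\label{as:game}
(a) The diameter of $X$ is at most $D$. (b) Each $\nabla f_i$ is $L$-Lipschitz on $\R^{2m}$. On $X$, the map $F$ is monotone and $\|F\|\le M$.
\end{assumption}

Monotonicity makes each cost in \eqref{Pa} convex in the player's own strategy. By \cite[Prop.~1.4.2, Cor.~2.2.5, Thm.~2.3.5]{fp}, $X^*$ is then nonempty, compact and convex, and
\begin{equation}\label{minty}
X^*=\{\z\in X:\ F(\x)^T(\x-\z)\ge0\ \text{ for all }\x\in X\}.
\end{equation}

\begin{assumption}\label{as:g}
Each $\nabla g_i$ is Lipschitz on $\R^{2m}$, $\|\nabla g\|\le G$ on $X$, and $g$ vanishes at some point of $X$.
\end{assumption}

The last condition only fixes an additive constant, and it gives $|g|\le GD$ on $X$. We fix a solution $\x^*$ of \eqref{Pb} and an accuracy $0<\epsilon\le GD$. The next assumption is in force only where it is cited.

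\begin{assumption}\label{as:convex}
The function $g$ is $\mu$-strongly convex on $X$ for some $0\le\mu\le G/D$, where $\mu=0$ means convex.
\end{assumption}

If $D$ is the exact diameter, then $\mu\le2G/D$ holds automatically, so the upper limit on $\mu$ costs at most a factor two. Define
\begin{equation}\label{chi}
r=\min\{D,\sqrt{\epsilon/\mu}\},\qquad \chi=Gr/\epsilon,
\end{equation}
with $r=D$ if $\mu=0$. Then $\chi^2\ge GD/\epsilon\ge1$. The first two rows of the table both equal $\chi\min\{\chi,\sqrt n\}$.

\begin{assumption}\label{as:graph}
The players communicate over a graph with a doubly stochastic weight matrix $W=[w_{ij}]$, and $\rho=\|W-\mathbf 1_N\mathbf 1_N^T/N\|<1$.
\end{assumption}

\begin{assumption}\label{as:step}
The step-sizes are positive, $\sum_k\gamma_k=\infty$, and $\Gamma=(\sum_k\gamma_k^2)^{1/2}<\infty$.
\end{assumption}

A \emph{mechanism} knows $X$, the $g_i$, $\x^0$, the step-sizes and all the constants above, but not the $f_i$. It observes the play. Before each step it may make finitely many adaptive \emph{queries}, each of which returns the exact value and gradient of one $f_i$ at any point of $\R^{2m}$. Queries are free. The queries and the vectors $\uu^k$ are measurable functions of the past and of a random seed. The mechanism is \emph{$\epsilon$-efficient} if \eqref{goal} holds almost surely in every admissible game.

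Our upper bounds ask that $\Gamma$ be below a threshold that does not depend on the $f_i$. This is no restriction on the step-sizes, since a mechanism can stay idle until the tail of $\sum_k\gamma_k^2$ is small enough.

Condition \eqref{goal} does not mention equilibrium, but a finite total intervention enforces it. The following lemma is a perturbed form of Bruck's ergodic theorem \cite{bruck}. It is proved in the Appendix.

\begin{lemma}\label{lem:ergodic}
Let $B<\infty$ in an admissible game.
(a) The averages $\hat\x^K=\sum_{k<K}\gamma_k\x^k/\sum_{k<K}\gamma_k$ converge to some $\x^\infty\in X^*$, and $\|\x^k-\z\|$ converges for each $\z\in X^*$.
(b) If $F$ is the gradient of a convex function, then $\x^k\to\x^\infty$.
\end{lemma}

\section{Distributed Algorithm and Main Results}

With exact network averages, our rule is
\begin{equation}\label{ideal}
\uu^k=\eta_k\nabla g(\x^k),\qquad \eta_k=\sat(g(\x^k)-\ell_k),\qquad \ell_{k+1}=\ell_k+\beta\gamma_k\eta_k .
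\end{equation}
The number $\ell_k$ is a cap on the social cost, and it starts below $g^*$. Once the cap has passed $g^*$, any further incentive brings the play closer to $\x^*$. Only a limited amount can then be spent, so the cap stops just above $g^*$. The distributed version needs one scalar tracker $q_i$ in addition to those of \cite{ma}.

\medskip
\hrule\smallskip
\noindent\textbf{Algorithm 1} Distributed selection with a rising cap
\smallskip\hrule\smallskip
\noindent\textbf{Initialization:} Set $\beta=\epsilon^2/(4r^2)$, $v_i^0=x_i^0$, $y_i^0=\nabla_2g_i(x_i^0,v_i^0)$ and $q_i^0=Ng_i(x_i^0,v_i^0)+2GD$.

\noindent\textbf{Iteration:} For $k\ge0$, player $i$ sets $\eta_i^k=\sat(q_i^k)$ and
\begin{align*}
x_i^{k+1}&=\Pi_{X_i}\big[x_i^k-\gamma_k\big(F_i(x_i^k,v_i^k)+\eta_i^k(\nabla_1g_i(x_i^k,v_i^k)+y_i^k)\big)\big],\\
v_i^{k+1}&=\textstyle\sum_jw_{ij}v_j^k+x_i^{k+1}-x_i^k,\\
y_i^{k+1}&=\textstyle\sum_jw_{ij}y_j^k+\nabla_2g_i(x_i^{k+1},v_i^{k+1})-\nabla_2g_i(x_i^k,v_i^k),\\
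q_i^{k+1}&=\textstyle\sum_jw_{ij}q_j^k+N\big(g_i(x_i^{k+1},v_i^{k+1})-g_i(x_i^k,v_i^k)\big)-\beta\gamma_k\eta_i^k .
\end{align*}
\hrule
\medskip

Algorithm 1 has the form \eqref{play} with
\[
u_i^k=F_i(x_i^k,v_i^k)-F_i(x_i^k,\bar x^k)+\eta_i^k\big(\nabla_1g_i(x_i^k,v_i^k)+y_i^k\big),
\]
so the error in the aggregate is also charged to $B$. Put $\eta_k=\frac1N\sum_i\eta_i^k$ and $\ell_k=-2GD+\beta\sum_{j<k}\gamma_j\eta_j$. Below, $C$ denotes constants that depend only on $X$, the $g_i$, $W$, $L$, $M$, $D$, $G$ and $\beta$. We first show that Algorithm 1 follows \eqref{ideal} up to square-summable errors.

\begin{lemma}\label{lem:track}
If $\Gamma\le1$, there are numbers $e_k\ge0$ with $\sum_ke_k^2\le C$ such that, for all $i$ and $k$,
\[
|q_i^k-(g(\x^k)-\ell_k)|\le e_k,\qquad \|\uu^k-\eta_k\nabla g(\x^k)\|\le e_k .
\]
\end{lemma}
\begin{proof}
Since $W$ is doubly stochastic, the network averages of the trackers are
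\[
\bar v^k=\bar x^k,\qquad \bar y^k=\tfrac1N\textstyle\sum_i\nabla_2g_i(x_i^k,v_i^k),\qquad \bar q^k=\sum_ig_i(x_i^k,v_i^k)-\ell_k .
\]
Each tracker obeys a recursion $\mathbf a^{k+1}=(W\otimes I)\mathbf a^k+\mathbf b^k$. Its deviation $\tilde{\mathbf a}^k=\mathbf a^k-\mathbf 1_N\otimes\bar a^k$ satisfies $\|\tilde{\mathbf a}^{k+1}\|\le\rho\|\tilde{\mathbf a}^k\|+\|\mathbf b^k\|$. Hence, in both the $\ell^\infty$ norm and the $\ell^2$ norm over $k$,
\begin{equation}\label{gain}
\|(\tilde{\mathbf a}^k)_k\|\le\big(\|\tilde{\mathbf a}^0\|+\|(\mathbf b^k)_k\|\big)/(1-\rho).
\end{equation}
The input of $\mathbf v$ is bounded by $D$. So the points $(x_i^k,v_i^k)$ stay in a fixed ball, on which $g_i$ and $\nabla g_i$ are bounded and Lipschitz. By \eqref{gain}, $\mathbf y^k$ is bounded as well. As $F_i$ is $2L$-Lipschitz, we get $\|\uu^k\|\le C$ and $\|\x^{k+1}-\x^k\|\le C\gamma_k$.

Now \eqref{gain} bounds $\tilde{\mathbf v}^k$ in $\ell^2$, and with it $\mathbf v^{k+1}-\mathbf v^k=((W-I)\otimes I)\tilde{\mathbf v}^k+\x^{k+1}-\x^k$. The inputs of $\mathbf y$ and $\mathbf q$ are thus bounded in $\ell^2$, and so are $\tilde{\mathbf y}^k$ and $\tilde{\mathbf q}^k$. Finally, $|\eta_i^k-\eta_k|\le2\|\tilde{\mathbf q}^k\|$ and $\nabla_{x_i}g(\x)=\nabla_1g_i(x_i,\bar x)+\frac1N\sum_j\nabla_2g_j(x_j,\bar x)$. Both claims therefore hold with $e_k=C(\|\tilde{\mathbf v}^k\|+\|\tilde{\mathbf y}^k\|+\|\tilde{\mathbf q}^k\|)$.
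\end{proof}

We follow the squared distance $\Delta_k=\|\x^k-\x^*\|^2$ and the overshoot $\lambda_k=\ell_k-g^*$ of the cap. Let $\alpha_k=\gamma_k\eta_k\in[0,\gamma_k]$.

\begin{proposition}\label{prop:rec}
Let Assumption~\ref{as:convex} hold and $\Gamma\le1$. There are numbers $\xi_k\ge0$ with $\sum_k\xi_k\le C\Gamma$ such that
\begin{equation}\label{rec}
\Delta_{k+1}\le(1-\mu\alpha_k)\Delta_k-2\alpha_k\lambda_k+\xi_k,\qquad \lambda_{k+1}=\lambda_k+\beta\alpha_k .
\end{equation}
\end{proposition}
\begin{proof}
The projection is nonexpansive, and $F(\x^k)^T(\x^k-\x^*)\ge0$ by \eqref{minty}. Hence
\[
\Delta_{k+1}\le\Delta_k-2\gamma_k(\uu^k)^T(\x^k-\x^*)+C\gamma_k^2 .
\]
By Lemma~\ref{lem:track} and Assumption~\ref{as:convex},
\[
(\uu^k)^T(\x^k-\x^*)\ge\eta_k\big(g(\x^k)-\ell_k+\lambda_k+\tfrac\mu2\Delta_k\big)-De_k .
\]
If $\eta_k>0$, then some $q_i^k$ is positive, and so $g(\x^k)-\ell_k\ge-e_k$. Thus $\eta_k(g(\x^k)-\ell_k)\ge-e_k$ for every $k$. This gives \eqref{rec} with $\xi_k=2(D+1)\gamma_ke_k+C\gamma_k^2$, and the Cauchy--Schwarz inequality bounds $\sum_k\xi_k$.
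\end{proof}

\begin{theorem}\label{thm:dist}
Let Assumptions \ref{as:game}--\ref{as:step} hold. There is $\Gamma_0>0$, independent of the $f_i$ and of $\x^0$, such that Algorithm 1 has the following properties whenever $\Gamma\le\Gamma_0$.
\begin{itemize}
\item[(1)] $B\le17D\chi^2$.
\item[(2)] Condition \eqref{goal} holds, and $\hat\x^K$ converges to an NE $\x^\infty$ with $g(\x^\infty)\le g^*+\epsilon$.
\item[(3)] If $\mu>0$, then $\lim_k\|\x^k-\x^*\|^2\le2\epsilon/\mu$.
\end{itemize}
The same is true of the rule \eqref{ideal} with $\ell_0=-2GD$.
\end{theorem}
\begin{proof}
The rule \eqref{ideal} is the case $e_k=0$ of the argument. We have $-3GD\le\lambda_0\le-GD$, and we claim that for small $\Gamma$
\begin{equation}\label{cap}
\lambda_k\le\epsilon\quad\text{for all }k .
\end{equation}

Suppose first that $r=D$, so that $\beta D^2=\epsilon^2/4$. By \eqref{rec},
\[
\beta\Delta_{k+1}+\lambda_{k+1}^2\le\beta\Delta_k+\lambda_k^2+\beta\xi_k+\beta^2\gamma_k^2 .
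\]
If $\lambda_k$ ever becomes nonnegative, let $k_1\ge1$ be the first such index. Then $\lambda_{k_1}\le\beta\gamma_{k_1-1}$. Summing from $k_1$ gives $\lambda_k^2\le\epsilon^2/4+\beta C\Gamma+\beta^2\Gamma^2$ for $k\ge k_1$, which implies \eqref{cap}.

Suppose next that $r^2=\epsilon/\mu$, so that $\beta=\mu\epsilon/4$. For $V_k=\frac\mu2\Delta_k+\lambda_k-\frac\epsilon4$, relation \eqref{rec} gives
\[
V_{k+1}\le(1-\mu\alpha_k)V_k+\tfrac\mu2\xi_k .
\]
Moreover $V_0\le\mu D^2/2-GD<0$. If $\mu\Gamma\le1$, induction yields $V_k\le\frac\mu2\sum_{j<k}\xi_j$. So $\lambda_k\le\epsilon/4+\mu C\Gamma/2$, which again implies \eqref{cap}.

(1) By \eqref{cap}, $\sum_k\alpha_k\le(\epsilon+3GD)/\beta\le16D\chi^2/G$. Therefore $B\le G\sum_k\alpha_k+\sum_k\gamma_ke_k\le16D\chi^2+C\Gamma$.

(2) Let $a_k=\sat(g(\x^k)-g^*-\epsilon)$. By \eqref{cap} and Lemma~\ref{lem:track}, $a_k\le\sat(g(\x^k)-\ell_k)\le\eta_k+e_k$, so $\sum_k\gamma_ka_k<\infty$. Since $|a_{k+1}-a_k|\le C\gamma_k$, the differences $|a_{k+1}^2-a_k^2|\le C\gamma_k(2a_k+C\gamma_k)$ are summable. Hence $a_k$ converges, and its limit is zero because $\sum_k\gamma_k=\infty$. This is \eqref{goal}. The statement on $\x^\infty$ follows from Lemma~\ref{lem:ergodic} and Jensen's inequality.

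(3) By Lemma~\ref{lem:ergodic}, $\Delta_k$ converges. Averaging $g(\x^k)-g^*\ge\nabla g(\x^*)^T(\x^k-\x^*)+\frac\mu2\Delta_k$ with the weights $\gamma_k$ gives $\epsilon\ge\nabla g(\x^*)^T(\x^\infty-\x^*)+\frac\mu2\lim_k\Delta_k$. The first term on the right is nonnegative, as $\x^*$ minimizes $g$ on the convex set $X^*$.
\end{proof}

The bound in (1) depends neither on the dimension nor on the network. A central coordinator can do better when $n$ is small compared with $\chi^2$, and can also handle a nonconvex $g$. It maintains outer approximations of $X^*$ and picks a target in each of them. We use the following result.

\begin{lemma}[{\cite[Lemma 1.1 and Theorem 5.2]{bklls}}]\label{lem:chase}
There is a deterministic online rule that, given a decreasing sequence of convex bodies in a ball of radius $r$ in $\R^n$, picks a point of each so that the total distance moved is $O(r\sqrt{n\log n})$.
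\end{lemma}

The lemma extends to nonempty compact convex sets without interior. One adds a ball of radius $2^{-t}r$ to the $t$th set and projects the answer back, at an extra cost of at most $4r$.

\begin{proposition}\label{prop:targets}
Let compact convex sets $X=K_0\supseteq K_1\supseteq\cdots\supseteq X^*$ be revealed one at a time. One can choose online points $\s_t\in K_t$ with $g(\s_t)\le g^*+\epsilon/2$ as follows.
\begin{itemize}
\item[(a)] Under Assumption~\ref{as:convex}, a deterministic rule achieves $\sum_t\|\s_{t+1}-\s_t\|=O(D\chi\sqrt{n\log n})$.
\item[(b)] Without it, a randomized rule achieves $\E\sum_t\|\s_{t+1}-\s_t\|=O(GD^2\epsilon^{-1}n\log n)$ for each fixed sequence $(K_t)$.
\end{itemize}
\end{proposition}
\begin{proof}
Let $g_{(j)}=\min_Xg+j\epsilon/2$. Define the \emph{level} $j(t)$ as the least $j\ge0$ with $g_{(j)}\ge\min_{K_t}g$, and let $S_t=K_t\cap\{g\le g_{(j(t))}\}$. On $S_t$ we have $g\le\min_{K_t}g+\epsilon/2\le g^*+\epsilon/2$. The level is nondecreasing and at most $3GD/\epsilon$. While it stays constant, the nonempty compact sets $S_t$ decrease. We choose $\s_t\in S_t$.

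(a) Let $i=j(t+1)-j(t)$. Both $S_t$ and $S_{t+1}$ lie in $K_t\cap\{g\le\min_{K_t}g+(i+1)\epsilon/2\}$. By Assumptions \ref{as:game}(a) and \ref{as:convex}, this set lies within distance $r\sqrt{i+1}$ of a minimizer of $g$ on $K_t$. A rise of the level by $i\ge1$ therefore costs at most $2r\sqrt{i+1}\le3ri$. For the same reason each $S_t$ lies in a ball of radius $r$, so within a level we can apply Lemma~\ref{lem:chase}. The total is $O(GD\epsilon^{-1}r\sqrt{n\log n})$.

(b) Enclose $X$ in a closed cube of side $D$. Split it into $b^n$ equal closed cubes, where $b=8n^2$, and continue recursively. Give every cube of this tree an independent uniform priority. Call a cube \emph{alive} at time $t$ if it meets $S_t$. Starting at the root, pass repeatedly to the living child of highest priority. These cubes shrink to a point $\s_t\in S_t$.

Fix a level, and list the children of a cube from the last to die to the first. This list is not random. The $i$th child can be the best living child at some time only if it beats the $i-1$ children before it, which has probability $1/i$. So the expected number of children that are ever best is at most $A=1+n\ln b$. Their priorities are independent of those that decide whether their parent is visited. By induction, the expected number of visited cubes of depth $j$ is at most $A^j$.

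If the paths to $\s_t$ and $\s_{t+1}$ first differ at depth $j+1$, then $\|\s_{t+1}-\s_t\|\le D\min\{1,\sqrt n\,b^{-j}\}$, and the old cube of depth $j+1$ has just died. Charge the move to that cube. From $\ln n\le2(\sqrt n-1)$ we get $\sqrt nA/b\le1/2$. The expected movement within the level is thus at most
\[
DA+\textstyle\sum_{j\ge1}D\sqrt n\,b^{-j}A^{j+1}\le2DA .
\]
A change of level costs at most $D$, and the claim follows.
\end{proof}

It remains to turn targets into interventions. Let $\delta=\epsilon/(2G)$ and assume $2DM\Gamma+M^2\Gamma^2\le\delta^2/2$. To \emph{test} a point $\s\in X$, apply $\uu^k=(\x^k-\s)/\gamma_k$ once, at the cost $\|\x^k-\s\|$, and then leave the players alone. The test \emph{fails} at the first later iterate $\x'$ with $\|\x'-\s\|>\delta$, if there is one.

\begin{lemma}\label{lem:test}
If the test of $\s$ fails at $\x'$, then $\|\x'-\s\|\le2\delta$. Moreover $X^*$ lies in the half-space
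\[
\mathcal H=\{\z:\ (\x'-\s)^T(\z-\s)\ge\|\x'-\s\|^2/4\},
\]
and $\dist(\s,\mathcal H)>\delta/4$.
\end{lemma}
\begin{proof}
The first iterate of the test is $\Pi_X[\s-\gamma_kF(\x^k)]$. It is within $M\Gamma\le\delta$ of $\s$, and each later step moves by at most $\delta$. This proves the first claim. Let $\z\in X^*$. The squared distance from the first iterate to $\z$ is at most $\|\s-\z\|^2+2DM\gamma_k+M^2\gamma_k^2$. By \eqref{minty}, each later step $j$ adds at most $M^2\gamma_j^2$ to it. Hence $\|\x'-\z\|^2\le\|\s-\z\|^2+\|\x'-\s\|^2/2$, which says that $\z\in\mathcal H$. Finally, $\dist(\s,\mathcal H)=\|\x'-\s\|/4$.
\end{proof}

\begin{theorem}\label{thm:central}
There are $\epsilon$-efficient mechanisms that intervene at finitely many steps only, reach an NE with $g(\x^\infty)\le g^*+\epsilon$, and satisfy the following bounds in every admissible game.
\begin{itemize}
\item[(1)] Under Assumption~\ref{as:convex}, $B=O(D\chi\sqrt{n\log n})$. This mechanism is deterministic and makes no queries.
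\item[(2)] Without Assumption~\ref{as:convex}, $\E B=O(GD^2\epsilon^{-1}n\log n)$.
\end{itemize}
\end{theorem}
\begin{proof}
Both mechanisms begin by testing the point $\s_0$ of Proposition~\ref{prop:targets}. In case (1), when the test of $\s_t$ fails, set $K_{t+1}=K_t\cap\mathcal H$ and test $\s_{t+1}$.

In case (2), fix a dense sequence $\z^1,\z^2,\dots$ in $X$ and let
\[
K_t=\{\z\in X:\ F(\z^j)^T(\z^j-\z)\ge0\text{ for }1\le j\le t\}.
\]
These sets are obtained by queries, do not depend on the seed, and decrease to $X^*$ by \eqref{minty}. When the test of $\s_t$ fails, Lemma~\ref{lem:test} gives $\dist(\s_t,X^*)>\delta/4$. By compactness there is a first $t'>t$ with $\dist(\s_t,K_{t'})>\delta/4$, and we test $\s_{t'}$ next.

In both cases any two tested points are more than $\delta/4$ apart. So there are finitely many tests, and the last one never fails. The play then stays within $\delta$ of the last target, where $g\le g^*+\epsilon/2+G\delta=g^*+\epsilon$. The same holds for $\x^\infty$. The first test costs at most $D$. A test of $\s'$ that follows a test of $\s$ costs at most $2\delta+\|\s'-\s\|\le9\|\s'-\s\|$. Hence $B\le D+9\sum_t\|\s_{t+1}-\s_t\|$, and Proposition~\ref{prop:targets} applies.
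\end{proof}

\section{Worst-Case Studies}

We now construct games in which every mechanism pays. The plan is to wait until the play has settled near a good equilibrium, and then to let a much weaker force, invisible so far, move the good equilibria sideways. The players' own motion cannot follow them, so the mechanism must carry the play there.

Let $m\ge3$ and $\epsilon\le10^{-6}GD$, and put $r=D$ in the nonconvex case. Write $x_i=(h_i,z_i,p_i)\in\R\times\R\times\R^{m-2}$. The \emph{height} $h_i$ carries social cost, the \emph{position} $p_i$ is what has to be moved, and $z_i$ hides information. Choose $d\ge1$ coordinates of $\p=(p_1,\dots,p_N)$ and call them \emph{active}. Let $X$ be the box in which $h_i\in[0,H]$, $z_i\in[0,Z]$, the active coordinates lie in $[-a,a]$, and the other coordinates of $\p$ vanish. Here
\[
H=\frac{D}{2\sqrt N},\qquad Z=\frac{r}{4\sqrt N},\qquad a=\frac{r}{4\sqrt d}.
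\]
The diameter of $X$ is at most $D$, and $\|\x\|\le3D/4$ on $X$. The point $\x^0\in X$ is arbitrary.

Fix a slope $0<\theta\le1/(10\sqrt N)$. A \emph{cut} for player $i$ is an inequality $h_i+\theta\sigma^Tp_i\ge b$, with $\|\sigma\|=1$ and $b\in\R$, that holds at all points of $X_i$ with $h_i\ge H/2$. Cuts will be drawn from a fixed finite pool. A game is specified by a number $\zeta\in(0,Z)$ and a set of cuts with positive rational weights. Let $\psi_i:\R^m\to\R$ be the supremum of the following affine functions: zero; the function $\tau(b-h_i-\theta\sigma^Tp_i)$ for each cut of player $i$ with weight $\tau$; and
\begin{equation}\label{digits}
2^{-j}(\zeta_j-z_i),\qquad 2^{-j}(z_i-\zeta_j-2^{-j}),\qquad\text{where }\zeta_j=2^{-j}\lfloor2^j\zeta\rfloor,\quad j\ge0 .
\end{equation}
Then $\psi_i$ is convex and Lipschitz, and it vanishes exactly where $z_i=\zeta$ and the cuts of player $i$ hold. Define
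\begin{equation}\label{hard}
\Phi_i(x)=\min_{x'\in\R^m}\big\{\tfrac12\psi_i(x')^2+\tfrac12\|x'-x\|^2\big\},\qquad
f_i(x_i,\bar x)=\kappa\big[\Phi_i(x_i)+\tfrac12(h_i-\bar h)^2\big],
\end{equation}
where $\bar h$ is the first coordinate of $\bar x$ and $\kappa=\min\{L/3,M/(2D),1/(2\Gamma)\}$. Let $\hat x$ denote the minimizer in \eqref{hard}. The Moreau envelope $\Phi_i$ is convex and nonnegative, has the same zeros as $\psi_i$, and has the $1$-Lipschitz gradient $x-\hat x$. Consequently $F=\nabla P$ for the convex potential
\[
P(\x)=\kappa\sum_i\Big[\Phi_i(x_i)+\frac{N-1}{2N}(h_i-\bar h)^2\Big]\ge0 .
\]
This potential vanishes at a point of $X$ with all heights $H/2$, and $F$ is $2\kappa$-Lipschitz. So the game is admissible, and
\begin{equation}\label{NE}
X^*=\{\x\in X:\ h_1=\dots=h_N,\ \ z_1=\dots=z_N=\zeta,\ \ \text{all cuts hold}\}.
\end{equation}
The game remains admissible if \eqref{digits} is stopped at some index $j$. We then call it \emph{truncated}.

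The first lemma says that cuts of small weight go unnoticed for a long time, even with exact queries.

\begin{lemma}\label{lem:hide}
For every mechanism there is $\zeta\in(0,Z)$ with the following property. Given a set of weighted cuts, a time $T$ and $\pi>0$, there are $\tau>0$ and a set of seeds of probability at least $1-\pi$ on which $\x^0,\dots,\x^T$ do not change when any cuts of weight at most $\tau$ are added.
\end{lemma}
\begin{proof}
We count the gradient evaluations in \eqref{play} among the queries. The \emph{size} of an affine function $b_0+b_1^Tx$ is $|b_0|+\|b_1\|$.

Consider a query to player $i$ at a strategy $x$ with $\psi_i(x)>0$. Then $\psi_i(\hat x)>0$, since otherwise $\psi_i^2$ would have zero gradient at $\hat x$, forcing $\hat x=x$. Put $\tau(x)=\psi_i(\hat x)/(2+2\|\hat x\|)$. On a neighborhood of $\hat x$, all affine functions of size at most $\tau(x)$ are at most $\psi_i(\hat x)/2$, while $\psi_i$ is larger. Adding or deleting such functions does not change $\psi_i$ on that neighborhood. By convexity it changes neither $\hat x$ nor $\Phi_i(x)$, so the answer to the query stays the same.

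As $\zeta$ and the weighted cuts vary, there are only countably many truncated games. In each of them, the $z$-coordinate of the strategy in the $l$th query is a random variable, which has countably many atoms. Choose $\zeta\in(0,Z)$ that is an atom of none of these variables.

Now take an untruncated game with this $\zeta$. Suppose that for some seed there is a first query with $z=\zeta$. The finitely many queries before it have $\psi_i>0$, and the sizes in \eqref{digits} tend to zero. So these queries receive the same answers in a sufficiently long truncation, where the query with $z=\zeta$ is then made too. By the choice of $\zeta$, such seeds have probability zero.

Almost surely, therefore, the minimum of $\tau(x)$ over the finitely many queries before time $T$ is positive. With probability at least $1-\pi$ it exceeds a fixed positive number. Since the pool is finite, the claim follows.
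\end{proof}

The second lemma says that the players move their positions only a short way without intervention. Let $\uu_p^k$ and $\uu_h^k$ be the position and height parts of $\uu^k$.

\begin{lemma}\label{lem:length}
In each of the games \eqref{hard} and for every $T$,
\[
\sum_{k\ge T}\|\p^{k+1}-\p^k\|\le\theta NH+\sum_{k\ge T}\gamma_k\big(\|\uu_p^k\|+\theta\sqrt N\|\uu_h^k\|\big)\le\theta NH+2B_T .
\]
\end{lemma}
\begin{proof}
Let $\x=\x^k$ and write $\hat x_i=(\hat h_i,\hat z_i,\hat p_i)$. Optimality in \eqref{hard} gives $x_i-\hat x_i\in\psi_i(\hat x_i)\,\partial\psi_i(\hat x_i)$. Where $\psi_i$ is positive, it is locally a maximum of finitely many of its affine functions. So $x_i-\hat x_i$ is a nonnegative combination of the gradients of those that are positive at $\hat x_i$. It follows that
\begin{equation}\label{cone}
\|\hat p_i-p_i\|\le\theta(\hat h_i-h_i).
\end{equation}
If $\hat h_i>h_i$, then some cut is violated at $\hat x_i$, that is, $\hat h_i+\theta\sigma^T\hat p_i<b\le H/2+\theta\sigma^Tp_i$. With \eqref{cone} this gives $(1-\theta^2)\hat h_i<H/2$. Hence $\hat h_i\in[0,H]$ in all cases.

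Let $\x^+=\Pi_X[\x-\gamma_kF(\x)]$. Before the projection, the height of player $i$ is
\[
h_i+\gamma_k\kappa(\hat h_i-h_i)+\gamma_k\kappa(1-\tfrac1N)(\bar h-h_i).
\]
Since $2\gamma_k\kappa\le1$, this is a convex combination of numbers in $[0,H]$, and the projection leaves it unchanged. The last terms cancel in the sum over $i$. By \eqref{cone},
\[
\|\p^+-\p^k\|\le\gamma_k\kappa\sum_i\|\hat p_i-p_i\|\le\theta\sum_i(h_i^+-h_i^k).
\]
The projection acts coordinatewise, so $\|\p^{k+1}-\p^+\|\le\gamma_k\|\uu_p^k\|$ and $\sum_i|h_i^{k+1}-h_i^+|\le\gamma_k\sqrt N\|\uu_h^k\|$. Therefore
\[
\|\p^{k+1}-\p^k\|\le\theta\sum_i(h_i^{k+1}-h_i^k)+\gamma_k\big(\|\uu_p^k\|+\theta\sqrt N\|\uu_h^k\|\big),
\]
and the heights telescope.
\end{proof}

For a set $\mathcal C$ of cuts, let $Q(\mathcal C)$ be the set of positions $\p$ of the equilibria with social cost at most $g^*+\epsilon$. By \eqref{NE} it does not depend on the weights. Consider an adversary who starts with $\mathcal C_0=\emptyset$. In stage $s=0,1,\dots$ it is shown a probability measure $\nu_s$ on $Q(\mathcal C_s)$, and it must answer with $\mathcal C_{s+1}\supseteq\mathcal C_s$ such that
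\begin{equation}\label{jump}
\nu_s\{\p:\ \dist(\p,Q(\mathcal C_{s+1}))\ge\Lambda\}\ge1/2 .
\end{equation}

\begin{lemma}\label{lem:force}
Take an $\epsilon$-efficient mechanism for which $B<\infty$ almost surely in every admissible game, and take $\zeta$ from Lemma~\ref{lem:hide}. Suppose that the adversary can meet \eqref{jump} for $S$ stages, whatever measures are shown. Then for every $T$ one of the games \eqref{hard} has
$\E\sum_{k\ge T}\|\p^{k+1}-\p^k\|\ge S\Lambda/4$.
If the mechanism is deterministic, the adversary needs to answer point masses only.
\end{lemma}
\begin{proof}
We define games $\mathcal G_0,\dots,\mathcal G_S$ with the cuts $\mathcal C_0,\dots,\mathcal C_S$ and times $T\le T_0<\dots<T_S$. All games are run with the same seed, and a cut keeps its weight once it has been added. By Lemma~\ref{lem:ergodic}(b) and \eqref{goal}, the positions in $\mathcal G_s$ converge almost surely to a point $\p_s^\infty\in Q(\mathcal C_s)$. Choose $T_s$ so that $\|\p^{T_s}-\p_s^\infty\|\le\Lambda/8$ in $\mathcal G_s$, except with probability $1/24$. Apply Lemma~\ref{lem:hide} to $\mathcal G_s$, $T_s$ and $\pi=1/24$ to obtain $\tau_s$. If $s<S$, show the law of $\p_s^\infty$ to the adversary, and form $\mathcal G_{s+1}$ by adding its new cuts with weights at most $\min\{\tau_0,\dots,\tau_s\}$.

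For each $s$, the point $\p^{T_s}$ is the same in $\mathcal G_S$ as in $\mathcal G_s$, except with probability $1/24$. By \eqref{jump}, $\|\p_{s+1}^\infty-\p_s^\infty\|\ge\Lambda$ with probability at least $1/2$. So in $\mathcal G_S$ we have $\|\p^{T_{s+1}}-\p^{T_s}\|\ge3\Lambda/4$ with probability at least $1/2-4/24=1/3$. Summing over $s<S$ proves the lemma.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $N\ge2$, $m\ge3$, $L,M>0$, $0\le\mu\le G/D$ and $\epsilon\le10^{-6}GD$, and let Assumption~\ref{as:step} hold. In each case below there are $X$ and $g_1,\dots,g_N$, satisfying Assumptions \ref{as:game}(a) and \ref{as:g}, with the following property. For every $\epsilon$-efficient mechanism and every $T\ge0$, the stated bound holds in some admissible game. Here $c_0>0$ is an absolute constant.
\begin{itemize}
\item[(1)] Assumption~\ref{as:convex} holds, and $\E B_T\ge c_0D\chi\min\{\chi,\sqrt n\}$.
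\item[(2)] Assumption~\ref{as:convex} holds, and $\E B_T\ge c_0D\chi^2$ if each $\uu^k$ is a scalar multiple of $\nabla g(\x^k)$.
\item[(3)] The social cost is nonconvex, and $\E B_T\ge c_0\,mGD^2/\epsilon$. If the mechanism is deterministic, then $B_T\ge c_0\,2^{m/12}GD^2/\epsilon$.
\end{itemize}
\end{theorem}
\begin{proof}
If $B=\infty$ with positive probability in some admissible game, there is nothing to prove. So we may use Lemma~\ref{lem:force}. Put
\[
c=\frac{20\epsilon}{G\sqrt N},\qquad R=\Big\lfloor\frac{H}{4c}\Big\rfloor=\Big\lfloor\frac{GD}{160\epsilon}\Big\rfloor\ge\frac{GD}{320\epsilon}.
\]
Then $4Rc\le H\le8Rc$. The stages are grouped into rounds $t=0,\dots,R-1$. Each cut of round $t$ will hold at all points of $X_i$ with $h_i\ge(2t+2)c$. It is therefore a legitimate cut, and it does not constrain points of height $2t'c$ in any later round $t'$.

(1) Let $g_i=\frac{G}{4\sqrt N}h_i+\frac\mu2\|x_i\|^2$. Then $g(0)=0$ and $\|\nabla g\|\le G/4+3\mu D/4\le G$ on $X$. Take
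\[
d=\min\{N(m-2),\lfloor(\chi/800)^2\rfloor\},\qquad\theta=c/a .
\]
Since $\chi\ge1000$, we have $d\ge1$. Also $\theta\sqrt N=80\sqrt d/\chi\le1/10$. Round $t$ has one stage for each active coordinate $p$. In that stage the adversary adds, for the owner $i$ of $p$, one of the two cuts
\[
h_i\pm\theta p\ge(2t+1)c .
\]
It picks the sign for which $\nu_s\{\pm p\le0\}\ge1/2$.

An equilibrium of common height $h$ has social cost between $\phi(h)$ and $\phi(h)+\mu r^2/16\le\phi(h)+\epsilon/16$, where $\phi(h)=5\epsilon h/c+\mu Nh^2/2$. Throughout round $t$ there is an equilibrium of height $2tc$: give each coordinate already cut in this round the value $\pm a$, with the sign of its cut. So an equilibrium with $g\le g^*+\epsilon$ satisfies $\phi(h)\le\phi(2tc)+17\epsilon/16$, and hence $h\le2tc+c/4$. The new cut then forces $\pm p\ge3a/4$. Thus \eqref{jump} holds with $\Lambda=3a/4$ for $S=Rd$ stages.

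We have $\theta NH\le8N\theta^2Ra\le0.08Ra$. Lemmas \ref{lem:length} and \ref{lem:force} now give a game with
\begin{equation}\label{lb}
\E\sum_{k\ge T}\gamma_k\big(\|\uu_p^k\|+\theta\sqrt N\|\uu_h^k\|\big)\ge\frac{3Rda}{16}-0.08Ra\ge\frac{Rda}{10}\ge\frac{D\chi\sqrt d}{12800}.
\end{equation}
The left side is at most $2\E B_T$, and $d\ge\min\{n/3,(\chi/800)^2/2\}$. This proves (1).

(2) Use the same construction with $d=1$, so that $\theta\sqrt N=80/\chi$. On $X$ we have $\|\nabla g\|\ge G/4$, while the position part of $\nabla g$ has norm at most $\mu r/4\le G/(4\chi)$. Hence $\|\uu_p^k\|\le\|\uu^k\|/\chi$. The left side of \eqref{lb} is then at most $81\,\E B_T/\chi$, which proves (2).

(3) Let the $d=m-2$ coordinates of $p_1$ be the active ones. By Hoeffding's inequality, at most a fraction $e^{-d/8}$ of $\{\pm a\}^d$ lies at Hamming distance less than $d/4$ from a given point. A greedy choice therefore gives at least $\max\{2,e^{d/8}\}$ points at mutual Hamming distance at least $d/4$. Keep a subset $\mathcal W$ of $2^J$ of them, with $J$ as large as possible. Then $J\ge\max\{1,d/12\}$. Distinct $w,w'\in\mathcal W$ satisfy
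\[
\|w\|=D/4,\qquad w^Tw'\le\|w\|^2/2,\qquad\|w-w'\|\ge D/4 .
\]
Call the ball of radius $D/16$ around $w\in\mathcal W$ a \emph{well}. Distinct wells are at least $D/8$ apart. Let
\[
g(\x)=\frac{G}{4\sqrt N}\sum_ih_i-\frac{GD}{50}\sum_{w\in\mathcal W}\max\Big\{0,\,1-\frac{256\|p_1-w\|^2}{D^2}\Big\}^2,
\]
with the second sum assigned to $g_1$. That sum takes values in $[0,1]$ and has a Lipschitz gradient of norm at most $25/D$. So Assumption~\ref{as:g} holds, with $g(0)=0$.

To \emph{close} the well $w$ in round $t$ means to add the cut
\[
h_1\ge2tc+4c\big(w^Tp_1/\|w\|^2-1/2\big).
\]
Its slope is $\theta=16c/D$, so $\theta\sqrt N=320\epsilon/(GD)\le1/10$. On $X_1$ its right side lies in $[(2t-6)c,(2t+2)c]$. It is at least $(2t+1)c$ on the well $w$, and at most $2tc$ at the center of every other well. At the start of each round all wells count as open.

Suppose that some well is open in round $t$. Its center gives an equilibrium of height $2tc$, so $g^*\le10t\epsilon-GD/50$. An equilibrium in a closed well costs at least $10t\epsilon+5\epsilon-GD/50$. Every equilibrium has height at least $(2t-8)c$, by a cut of round $t-1$ if $t\ge1$. An equilibrium outside all wells thus costs at least $10t\epsilon-40\epsilon$. As $GD/50>41\epsilon$, the set $Q(\mathcal C_s)$ lies in the open wells.

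In each stage the adversary closes half of the open wells, choosing a half that carries $\nu_s$-probability at least $1/2$. This meets \eqref{jump} with $\Lambda=D/8$ for $J$ stages per round, and one well stays open. Against point masses it closes only the occupied well, which allows $2^J-1$ stages per round. Since $\theta NH\le D/20$, Lemmas \ref{lem:length} and \ref{lem:force} give
\[
2\E B_T\ge SD/32-D/20\ge SD/40,
\]
with $S=RJ$ in general and $S=R(2^J-1)$ for a deterministic mechanism. This proves (3).
\end{proof}

With $T=0$, Theorems \ref{thm:dist}--\ref{thm:lower} give the table in Section I. Part (2) shows that \eqref{ideal} is optimal up to a constant, in every dimension with $m\ge3$, among incentives of the Tikhonov form $\eta_k\nabla g(\x^k)$. Since $T$ is arbitrary, the feedback in \eqref{ideal} cannot be dropped. Indeed, if $\gamma_k\|\uu^k\|$ is bounded by a summable sequence fixed in advance, then $B_T\to0$ uniformly over games. For the social costs above, such a mechanism is not $\epsilon$-efficient even when $\epsilon=10^{-6}GD$.

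\section{Conclusion}

A finite total intervention suffices to select an $\epsilon$-optimal equilibrium of an unknown monotone aggregative game. For convex social costs its worst-case order is $D\chi\min\{\chi,\sqrt n\}$ up to a factor $\sqrt{\log n}$, and a distributed scalar feedback is optimal when $n\ge\chi^2$. For nonconvex social costs, randomization reduces the dependence on the dimension from exponential to nearly linear.

These results bound effort, not time. The hard games have widely separated time scales, and a known error bound may lower the price. The mechanisms of Theorem~\ref{thm:central} use impulses, and we make no claim about their computational cost. We have not determined the dependence on $N$ in the nonconvex case, nor whether the low-dimensional bound can be attained with local messages of the size used in Algorithm 1.

\appendix

\begin{proof}[Proof of Lemma~\ref{lem:ergodic}]
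(a) The points $\x^{k+1}$ and $\Pi_X[\x^k-\gamma_kF(\x^k)]$ lie in $X$ and are at most $\gamma_k\|\uu^k\|$ apart. Hence, for every $\z\in X$,
\begin{equation}\label{fejer}
\|\x^{k+1}-\z\|^2\le\|\x^k-\z\|^2-2\gamma_kF(\x^k)^T(\x^k-\z)+\omega_k,
\end{equation}
where $\omega_k=M^2\gamma_k^2+2D\gamma_k\|\uu^k\|$ is summable. For $\z\in X^*$, \eqref{minty} shows that $\|\x^k-\z\|^2+\sum_{j\ge k}\omega_j$ is nonincreasing, so $\|\x^k-\z\|$ converges. For any $\z\in X$, monotonicity and \eqref{fejer} give
\[
F(\z)^T(\hat\x^K-\z)\le\frac{D^2+\sum_k\omega_k}{2\sum_{k<K}\gamma_k}\to0 .
\]
By \eqref{minty}, every cluster point of $\hat\x^K$ lies in $X^*$. Let $\z$ and $\z'$ be two of them. Since $\|\x^k-\z\|^2-\|\x^k-\z'\|^2$ converges, so does $(\z-\z')^T\x^k$, and $(\z-\z')^T\hat\x^K$ has the same limit. Thus $(\z-\z')^T\z=(\z-\z')^T\z'$, that is, $\z=\z'$.

(b) If $F=\nabla P$ with $P$ convex, then $X^*=\arg\min_XP$. For $\z\in X^*$, \eqref{fejer} and convexity give $\sum_k\gamma_k(P(\x^k)-\min_XP)<\infty$. So a subsequence of $\x^k$ converges to a point of $X^*$. The distance to that point converges by (a), and hence tends to zero. The point equals $\x^\infty$, because the averages have the same limit.
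\end{proof}

\end{document}
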